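\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf A short proof of conditional validity in conformal inference for random objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and M\"uller (2025) constructed conformal prediction sets for responses in a totally bounded metric space from a score that is estimated by three nested local linear smoothers. They showed that these sets are asymptotically conditionally valid, within a theory built on uniform convergence rates for kernel-weighted empirical processes. We give a short, self-contained proof of their validity theorem that needs neither rates nor empirical process theory. At a given predictor level, the three smoothers see only the data in a shrinking window, and a deterministic inequality bounds the error of the score through the Wasserstein error of the weighted empirical measures in that window. The latter tends to zero by Chebyshev's inequality and Lebesgue's differentiation theorem. The argument shows that conditional coverage converges to the nominal level, requires no smoothness in the predictor and no entropy bound, and carries over to single index predictors.
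\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005,lei2018} turns i.i.d.\ data $(X_i,Y_i)_{i=1}^n$ and a score function into a set $\hat{\mathcal C}_\alpha(X_{n+1})$ that contains a new response $Y_{n+1}$ with probability at least $1-\alpha$. This probability is an average over $X_{n+1}$. Informative sets cannot offer the same guarantee conditionally on $X_{n+1}$ for all distributions \citep{vovk2012,lei2014}, so the usual aim is asymptotic conditional validity,
\begin{equation}\label{e:acv}
\prob\big(Y_{n+1}\in\hat{\mathcal C}_\alpha(X_{n+1})\mid X_{n+1}\big)\ge 1-\alpha+o_P(1).
\end{equation}
For scalar responses, \citet{chern2021} and \citet{izbicki2022} attained \eqref{e:acv} with scores that a probability integral transform makes independent of the predictor.

\citet{zm2025}, henceforth ZM, took this idea to responses in metric spaces. Starting from the distance profiles of \citet{dubey2024}, they estimate conditional profiles, then the average cost of transporting one profile to the others, and finally the conditional distribution function of this cost. Their main result, Theorem~4, states that the resulting prediction sets satisfy \eqref{e:acv}. The difficulty is that each of the three local linear smoothers takes as input the previous one, evaluated at the same training data. The route laid out in ZM controls this dependence through an almost sure uniform bound for kernel-weighted empirical processes under covering number conditions (their Lemma~1), followed by uniform rates for the profiles and for the costs (their Theorems~2 and~3).\footnote{Numbers refer to the revised arXiv version of ZM. Our account rests on its main text; we have not consulted its supplement. No result of ZM is used in our proofs.}

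Later work has not, to our knowledge, shortened this argument. \citet{qiu2026} prove conditional validity for a different profile-based score with random forest weights, again through uniform rates, using an entropy condition and a maximal inequality for $U$-processes. \citet{laplante2026} and \citet{min2026} bound conditional coverage errors in terms of the error of an estimated conditional distribution function. For the nested estimator of ZM, controlling that error is the step that needs proof.

Our approach is to fix one predictor level $x$ and compare everything with the single measure $P_x$, the law of $Y$ given $X=x$. With bandwidth $h$, the score at $x$ involves only the local linear weights at points $u$ with $|u-x|\le2h$. For almost every $x$, with probability tending to one, these weights are nonnegative and the weighted empirical measures they define are all close to $P_x$ in Wasserstein distance. Once this holds, the rest is deterministic: the first two smoothers are handled by the triangle inequality, and the third by approximating an indicator with a Lipschitz function. A deterministic bound holds at the training points as it does anywhere else, so the reuse of data causes no difficulty.

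The ingredients are classical. Consistency of local averages without smoothness goes back to \citet{stone1977}, and we use Lebesgue differentiation for this purpose as in \citet{devroye1981}. Passing from interval counts to kernels of bounded variation is a device of \citet{nadaraya1965}. Closest in spirit is \citet{dombry2023}, who prove Wasserstein consistency of weighted empirical measures and deduce consistency of plug-in estimates. They treat Euclidean responses, nonnegative weights and functionals of the measure at one predictor value. Here the responses are objects, the weights can be negative, and the score depends on the measures at all neighboring training points.

The contributions of this paper are threefold. First, we prove Theorem~4 of ZM in full by elementary means. Second, we show that only three conditions are needed: the predictor has a density, the cost has a continuous conditional distribution, and the bandwidth satisfies the minimal conditions for consistency. The conclusion is also stronger, being two-sided and conditional on the data. Third, we show that an estimated single index can be accommodated in a few lines.

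Section~\ref{s:cdp} recalls the profiles and costs, and Section~\ref{s:conf} the conformal algorithm. Section~\ref{s:thy} contains the main result and the two lemmas behind it. Multivariate predictors are treated in Section~\ref{s:multi}, and Section~\ref{s:dis} concludes. All proofs are in the Supplement that follows Section~\ref{s:dis}.

\section{Conditional distance profiles}\label{s:cdp}

We write $P\phi=\int\phi\,dP$, $\|g\|=\int_0^\infty|g(t)|\,dt$, and $|I|$ for the length of an interval $I$. A statement holds with probability tending to one if it holds on events whose probabilities tend to one.

Let $(\M,d)$ be a totally bounded metric space, so that its diameter $D$ is finite. Let $(X,Y)$ be a random pair in $\R\times\M$ with marginal law $P_X$ and, as in ZM, assume that the conditional laws $P_x$ of $Y$ given $X=x$ exist. For probability measures $P,Q$ on $\M$, set
\[
W(P,Q)=\sup\{|P\phi-Q\phi|:\ \phi:\M\to\R\text{ is 1-Lipschitz}\}.
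\]
This is the dual form of the 1-Wasserstein distance, and only this definition will be used. The \emph{distance profile} of $P$ at $\omega\in\M$ is $F^P_\omega(t)=P\{y:d(\omega,y)\le t\}$. Profiles are stable in both arguments. Bounds of this kind are familiar in metric geometry \citep{memoli2011,chazal2011}.

\begin{proposition}\label{p:lip}
For all $\omega,\omega'\in\M$ and all probability measures $P,Q$ on $\M$,
\[
\|F^P_\omega-F^P_{\omega'}\|\le d(\omega,\omega'),\qquad \|F^P_\omega-F^Q_\omega\|\le W(P,Q).
\]
\end{proposition}

The \emph{conditional distance profiles} of ZM are $F_{\omega,x}=F^{P_x}_\omega$, and their \emph{conditional profile average transport cost} is
\[
C(\omega\mid x)=\int\|F_{\omega,x}-F_{y,x}\|\,P_x(dy).
\]
By Proposition~\ref{p:lip} and the triangle inequality,
\begin{equation}\label{e:lip}
y\mapsto\|F_{\omega,x}-F_{y,x}\|\quad\text{and}\quad \omega\mapsto C(\omega\mid x)\quad\text{are 1-Lipschitz on }\M.
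\end{equation}

\section{Conformal inference for object data}\label{s:conf}

The conditional distribution function of the cost and the \emph{conditional profile score} are
\[
S(z\mid x)=P_x\{y:C(y\mid x)\le z\},\qquad R(x,y)=S\big(C(y\mid x)\mid x\big).
\]
Fix $\alpha\in(0,1)$. Given i.i.d.\ copies $\mathcal D=(X_i,Y_i)_{i=1}^n$ of $(X,Y)$ and a further independent copy $(X_{n+1},Y_{n+1})$, the split conformal algorithm proceeds as follows.
\begin{enumerate}
\item Divide $\mathcal D$, independently of the observed values, into a training set of size $m$ and a calibration set of size $k$. Throughout, $m,k\to\infty$ as $n\to\infty$, and the training pairs are labeled $j=1,\dots,m$.
\item Compute estimates $\hat C$ and $\hat S$ from the training set and put $\hat R(x,y)=\hat S(\hat C(y\mid x)\mid x)$.
\item Let $\hat Q_\alpha$ be the $\lceil(1-\alpha)(k+1)\rceil$th smallest of the calibration scores $\hat R(X_i,Y_i)$, and return $\hat{\mathcal C}_\alpha(x)=\{y\in\M:\hat R(x,y)\le\hat Q_\alpha\}$.
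\end{enumerate}
The following condition makes $R(X,Y)$ uniform on $(0,1)$ and independent of $X$.

\begin{itemize}
\item[(C1)] For $P_X$-almost every $x$, the distribution function $S(\cdot\mid x)$ is continuous on $\R$.
\end{itemize}

The next result is a version of the standard calibration argument; see \citet{chern2021}, \citet{izbicki2022} and Theorem~1 of ZM.

\begin{proposition}\label{p:cal}
If (C1) holds and $\hat R(X_{n+1},Y_{n+1})-R(X_{n+1},Y_{n+1})=o_P(1)$, then
\begin{equation}\label{e:main}
\E\,\Big|\prob\big(Y_{n+1}\in\hat{\mathcal C}_\alpha(X_{n+1})\mid\mathcal D,X_{n+1}\big)-(1-\alpha)\Big|\longrightarrow0.
\end{equation}
\end{proposition}

By Jensen's inequality, \eqref{e:main} remains true when $\mathcal D$ is dropped from the conditioning. It therefore implies \eqref{e:acv}, with equality.

\section{Estimation and theoretical results}\label{s:thy}

\subsection{Local linear estimates}

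Let $K$ be a symmetric probability density of bounded variation that vanishes outside $[-1,1]$, and let $h=h_n$ be the bandwidth. For $r=0,1,2$, $u\in\R$ and Borel sets $B\subset\M$, put $K_r(t)=t^rK(t)$ and
\[
A_r(u,B)=\frac1{mh}\sum_{j=1}^mK_r\Big(\frac{X_j-u}h\Big)\one\{Y_j\in B\},\qquad A_r(u)=A_r(u,\M).
\]
The local linear fit at $u$ to any responses $V_1,\dots,V_m$ is $\sum_jw_j(u)V_j$, where
\begin{equation}\label{e:w}
w_j(u)=\frac1{mh}K\Big(\frac{X_j-u}h\Big)\frac{A_2(u)-A_1(u)(X_j-u)/h}{A_0(u)A_2(u)-A_1(u)^2}.
\end{equation}
These weights sum to one and vanish when $|X_j-u|>h$. If the denominator is zero, the fit may be defined by any measurable convention. With the weighted empirical measure $\hat P_u=\sum_jw_j(u)\delta_{Y_j}$, the three estimators of ZM are
\begin{align}
\hat F_{\omega,u}(t)&=\hat P_u\{y:d(\omega,y)\le t\},\label{e:F}\\
\hat C(\omega\mid u)&=\sum_{j=1}^mw_j(u)\,\|\hat F_{\omega,u}-\hat F_{Y_j,X_j}\|,\label{e:C}\\
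\hat S(z\mid u)&=\sum_{j=1}^mw_j(u)\,\one\{\hat C(Y_j\mid X_j)\le z\}.\label{e:S}
\end{align}

\subsection{Theoretical results}

We need two more conditions.
\begin{itemize}
\item[(C2)] $X$ has a Lebesgue density $f$.
\item[(C3)] $h\to0$ and $mh\to\infty$.
\end{itemize}
For $x\in\R$ and $\eps>0$, denote by $\mathcal E(x,\eps)$ the following property of the training set:
\begin{quote}
for every $u$ with $|u-x|\le2h$, the weights $w_j(u)$ are well defined and nonnegative, and $W(\hat P_u,P_x)\le\eps$.
\end{quote}
The first lemma contains all the probability that is needed to analyze the estimators.

\begin{lemma}\label{l:prob}
Under (C2) and (C3), for $P_X$-almost every $x$ and every $\eps>0$, the property $\mathcal E(x,\eps)$ holds with probability tending to one.
\end{lemma}

The second lemma is deterministic. Let $\rho_x(\eta)=\sup_z\{S(z+\eta\mid x)-S(z\mid x)\}$.

\begin{lemma}\label{l:det}
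If $\mathcal E(x,\eps)$ holds, then
\begin{itemize}
\item[a)] $|\hat C(\omega\mid u)-C(\omega\mid x)|\le3\eps$ for all $\omega\in\M$ and all $u$ with $|u-x|\le h$;
\item[b)] $|\hat R(x,y)-R(x,y)|\le\sqrt\eps+\rho_x(6\eps+\sqrt\eps)$ for all $y\in\M$.
\end{itemize}
\end{lemma}

Together with Proposition~\ref{p:cal}, the two lemmas give the main result.

\begin{theorem}\label{t:main}
Under (C1)--(C3), the split conformal prediction sets based on \eqref{e:F}--\eqref{e:S} satisfy \eqref{e:main}. In particular,
\[
\prob\big(Y_{n+1}\in\hat{\mathcal C}_\alpha(X_{n+1})\mid X_{n+1}\big)=1-\alpha+o_P(1).
\]
\end{theorem}

Theorem~\ref{t:main} contains Theorem~4 of ZM, which asserts \eqref{e:acv} for the same sets under their Assumptions~1 and~3--7. Their Assumption~1 requires $S$ to be Lipschitz in both arguments. Lipschitz continuity of the distribution function $S(\cdot\mid x)$ on $\R$ gives (C1). Their Assumption~3, a continuous design density bounded above and below, gives (C2). Their Assumption~4 strengthens (C3) by logarithmic factors. Their Assumptions~5--7, which include bounded profile densities and two derivatives of the profiles in $x$, are not used.

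\section{Multivariate predictors}\label{s:multi}

For predictors $\mathbf X$ in a bounded set $\mathcal X\subset\R^q$, ZM estimate a direction $\theta_0$ by single index Fr\'echet regression \citep{bhatt2023} and run the algorithm with the scalar predictors $\mathbf X_i^\top\hat\theta$. Write $T=\mathbf X^\top\theta_0$ and $T_i=\mathbf X_i^\top\theta_0$, and define $P_x$, $C$, $S$ and $R$ from the pair $(T,Y)$. The following result has the same condition on $\hat\theta$ as their Theorem~5.

\begin{theorem}\label{t:index}
Suppose that (C1)--(C3) hold with $T$ in place of $X$, that $\hat\theta$ is computed from the training set, and that $|\hat\theta-\theta_0|=o_P(h)$ in Euclidean norm. Then
\[
\prob\big(Y_{n+1}\in\hat{\mathcal C}_\alpha(\mathbf X_{n+1}^\top\hat\theta)\mid T_{n+1}\big)=1-\alpha+o_P(1).
\]
\end{theorem}

In their multivariate section, ZM integrate the profiles over $[0,1]$ only. This can only decrease the left sides in Proposition~\ref{p:lip}, so all proofs apply to that version as well.

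\section{Discussion}\label{s:dis}

Two features of the problem account for the brevity of the proof. The cost depends on the profiles only through their $L^1$ distances, which are controlled by Lipschitz test functions. Uniform convergence over the indicators of all metric balls, which is what calls for entropy conditions, is therefore unnecessary. Also, \eqref{e:acv} concerns a random predictor, so any null set of predictor levels may be ignored. Boundary points and jumps of $x\mapsto P_x$ need no separate treatment.

The argument gives no rate of convergence and no uniformity in $x$. In particular, we do not reprove the uniform rates in Theorems~2 and~3 of ZM, which are of interest in their own right. Theorem~\ref{t:main} shows that conditional validity does not depend on them.

\section*{Supplement: Proofs}

\subsection*{S1\quad Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{p:lip}]
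For every $y\in\M$,
\[
\int_0^\infty\big|\one\{d(\omega,y)\le t\}-\one\{d(\omega',y)\le t\}\big|\,dt=|d(\omega,y)-d(\omega',y)|\le d(\omega,\omega').
\]
Integrating with respect to $P(dy)$ gives the first bound. For the second, let $\sigma(t)$ be the sign of $F^P_\omega(t)-F^Q_\omega(t)$, which is zero for $t\ge D$. The function $\phi(y)=\int_{d(\omega,y)}^D\sigma(t)\,dt$ is 1-Lipschitz, and $P\phi-Q\phi=\|F^P_\omega-F^Q_\omega\|$ by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cal}]
Put $U_i=R(X_i,Y_i)$ and $\hat U_i=\hat R(X_i,Y_i)$. By (C1), the $U_i$ are i.i.d.\ uniform on $(0,1)$ and $U_{n+1}$ is independent of $(\mathcal D,X_{n+1})$. If $\hat t$ is any random sequence that converges in probability to a constant $t$, then
\begin{equation}\label{e:sym}
\E\,\big|\one\{\hat U_{n+1}\le\hat t\}-\one\{U_{n+1}\le t\}\big|\longrightarrow0,
\end{equation}
because for every $\eta>0$ the left side is at most $\prob(|\hat U_{n+1}-U_{n+1}|+|\hat t-t|>\eta)+2\eta$.

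Each calibration pair $(\hat U_i,U_i)$ has the same law as $(\hat U_{n+1},U_{n+1})$. By \eqref{e:sym} with $\hat t=t$ and the law of large numbers for the $U_i$, the fraction of calibration scores $\hat U_i$ not exceeding $t$ tends to $t$ in probability, for every $t\in(0,1)$. Taking $t$ on either side of $1-\alpha$ gives $\hat Q_\alpha\to1-\alpha$ in probability. Now apply \eqref{e:sym} with $\hat t=\hat Q_\alpha$. The first indicator is that of $Y_{n+1}\in\hat{\mathcal C}_\alpha(X_{n+1})$, and the second has conditional expectation $1-\alpha$ given $(\mathcal D,X_{n+1})$. This proves \eqref{e:main}.
\end{proof}

\subsection*{S2\quad Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{l:prob}]
For each integer $p\ge1$, fix a finite partition $\mathcal B_p$ of $\M$ into Borel sets of diameter at most $1/p$. Let $\mathcal B$ be the countable family consisting of $\M$ and all these sets. By Lebesgue's theorem, an integrable function on $\R$ is almost everywhere the derivative of its indefinite integral. Hence, for $P_X$-almost every $x$, we have $f(x)>0$, and for every $B\in\mathcal B$ the function
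\[
G_B(a)=\prob(X\le a,\,Y\in B)=\int_{-\infty}^af(u)P_u(B)\,du
\]
has derivative $\lambda_B=f(x)P_x(B)$ at $x$. Fix such an $x$.

\emph{Counts.} For $B\in\mathcal B$, define a measure on $\R$ by
\[
N_B(I)=\frac1{mh}\,\#\Big\{j\le m:\ \frac{X_j-x}h\in I,\ Y_j\in B\Big\}.
\]
If $I$ is an interval with endpoints $a\le b$, then $\E N_B(I)=\{G_B(x+bh)-G_B(x+ah)\}/h\to\lambda_B|I|$. The count is binomial, so $\operatorname{Var}N_B(I)\le\E N_B(I)/(mh)\to0$. By Chebyshev's inequality,
\begin{equation}\label{e:count}
N_B(I)\to\lambda_B|I|\quad\text{in probability, for every bounded interval }I.
\end{equation}
For any integer $\ell\ge1$, each interval $I\subset[-3,3]$ lies between two intervals with endpoints in the finite grid $[-3,3]\cap\ell^{-1}\mathbb Z$ whose lengths differ by at most $2/\ell$ (the inner one may be empty). Thus \eqref{e:count} gives
\[
\Delta_B:=\sup_{\text{intervals }I\subset[-3,3]}\big|N_B(I)-\lambda_B|I|\big|=o_P(1).
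\]

\emph{Weights.} On $[-1,1]$, $K_r$ has bounded variation, so $K_r=g_1-g_2$ with nondecreasing $g_i:[-1,1]\to[0,M]$ for some constant $M$. We have $g_i=\int_0^M\one\{g_i>v\}\,dv$, and each set $\{g_i>v\}$ is an interval in $[-1,1]$. If $u=x+sh$ with $|s|\le2$, then $A_r(u,B)=\int K_r(t-s)\,N_B(dt)$, and these intervals stay within $[-3,3]$ when shifted by $s$. Therefore
\[
\sup_{|u-x|\le2h}|A_r(u,B)-\kappa_r\lambda_B|\le2M\Delta_B=o_P(1),\qquad\kappa_r=\int K_r(t)\,dt .
\]
Here $\kappa_0=1$, $\kappa_1=0$ and $\kappa_2>0$. So, in probability and uniformly over $|u-x|\le2h$,
\[
A_0(u)A_2(u)-A_1(u)^2\to\kappa_2f(x)^2>0,\qquad A_2(u)-|A_1(u)|\to\kappa_2f(x)>0.
\]
With probability tending to one, the weights \eqref{e:w} are thus well defined and nonnegative for all these $u$. In the same sense, for each $B\in\mathcal B$,
\[
\hat P_u(B)=\frac{A_2(u)A_0(u,B)-A_1(u)A_1(u,B)}{A_0(u)A_2(u)-A_1(u)^2}\to P_x(B).
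\]

\emph{Distance.} After subtracting a constant, a 1-Lipschitz function on $\M$ is bounded by $D$. It is then within $1/p$ of a function that is bounded by $D$ and constant on each set in $\mathcal B_p$. Whenever the weights are nonnegative, it follows that
\[
W(\hat P_u,P_x)\le\frac2p+D\sum_{B\in\mathcal B_p}|\hat P_u(B)-P_x(B)|.
\]
Fix $p>2/\eps$. The finite sum is $o_P(1)$ uniformly over $|u-x|\le2h$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:det}]
a) Let $|u-x|\le h$. Only indices with $|X_j-x|\le2h$ contribute to \eqref{e:C}. For these, Proposition~\ref{p:lip} gives
\[
\|\hat F_{\omega,u}-F_{\omega,x}\|\le\eps,\qquad\|\hat F_{Y_j,X_j}-F_{Y_j,x}\|\le\eps.
\]
Put $\phi(y)=\|F_{\omega,x}-F_{y,x}\|$. The weights are nonnegative and sum to one, so $|\hat C(\omega\mid u)-\hat P_u\phi|\le2\eps$. By \eqref{e:lip}, $|\hat P_u\phi-P_x\phi|\le\eps$. Since $P_x\phi=C(\omega\mid x)$, this proves a).

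b) Write $c=C(\cdot\mid x)$ and $z=c(y)$. Only indices with $|X_j-x|\le h$ contribute to
\[
\hat R(x,y)=\sum_jw_j(x)\,\one\{\hat C(Y_j\mid X_j)\le\hat C(y\mid x)\}.
\]
By a), the two sides of the inequality in the indicator are within $3\eps$ of $c(Y_j)$ and $z$, respectively. Hence
\[
\hat P_x(c\le z-6\eps)\le\hat R(x,y)\le\hat P_x(c\le z+6\eps).
\]
For any $a\in\R$, the function $\psi=\min\{1,(a+\sqrt\eps-c)_+/\sqrt\eps\}$ lies between $\one\{c\le a\}$ and $\one\{c\le a+\sqrt\eps\}$. By \eqref{e:lip} it is $\eps^{-1/2}$-Lipschitz, so $|\hat P_x\psi-P_x\psi|\le\sqrt\eps$. Taking $a=z-6\eps-\sqrt\eps$ for the lower bound and $a=z+6\eps$ for the upper bound, we obtain
\[
S(z-6\eps-\sqrt\eps\mid x)-\sqrt\eps\le\hat R(x,y)\le S(z+6\eps+\sqrt\eps\mid x)+\sqrt\eps.
\]
As $R(x,y)=S(z\mid x)$, this proves b).
\end{proof}

\subsection*{S3\quad Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:main}]
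A continuous distribution function is uniformly continuous. So by (C1), for $P_X$-almost every $x$, the bound in Lemma~\ref{l:det}\,b) tends to zero with $\eps$. The new pair is independent of the training set, so Lemmas~\ref{l:prob} and~\ref{l:det} give, for every $\eta>0$ and $P_X$-almost every $x$,
\[
\prob\big(|\hat R(x,Y_{n+1})-R(x,Y_{n+1})|>\eta\mid X_{n+1}=x\big)\longrightarrow0.
\]
Integrate over $x$ by dominated convergence and apply Proposition~\ref{p:cal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:index}]
For almost every value $\mathbf x$ of $\mathbf X$, the index $x=\mathbf x^\top\theta_0$ is a point at which $S(\cdot\mid x)$ is continuous and the proof of Lemma~\ref{l:prob} applies to $(T,Y)$. Fix such an $\mathbf x$. The weights \eqref{e:w} depend only on differences of predictors. The estimated score at $\mathbf x^\top\hat\theta$ is therefore the univariate score at $x$, computed with the training predictors $\tilde T_j=x+(\mathbf X_j-\mathbf x)^\top\hat\theta$. These satisfy
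\[
\max_j|\tilde T_j-T_j|\le\operatorname{diam}(\mathcal X)\,|\hat\theta-\theta_0|=o_P(h).
\]
For each $\eta>0$, with probability tending to one, the count $N_B(I)$ formed from the $\tilde T_j$ thus lies between the counts formed from the $T_j$ for $I$ shrunk and enlarged by $\eta$ at both ends. So \eqref{e:count} holds for the $\tilde T_j$. The rest of the proof of Lemma~\ref{l:prob} uses only \eqref{e:count}, and Lemma~\ref{l:det} is deterministic.

As in the proof of Theorem~\ref{t:main}, now integrating over $\mathbf x$, we obtain $\hat U_{n+1}-U_{n+1}=o_P(1)$, where $\hat U_i=\hat R(\mathbf X_i^\top\hat\theta,Y_i)$ and $U_i=R(T_i,Y_i)$. The proof of Proposition~\ref{p:cal} applies to these variables, with $T_{n+1}$ in place of $X_{n+1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhattacharjee and M\"uller(2023)]{bhatt2023}
Bhattacharjee, S. and H.-G. M\"uller (2023). Single index Fr\'echet regression. \emph{Ann. Stat.} 51, 1770--1798.

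\bibitem[Chazal et~al.(2011)]{chazal2011}
Chazal, F., D. Cohen-Steiner, and Q. M\'erigot (2011). Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 733--751.

\bibitem[Chernozhukov et~al.(2021)]{chern2021}
Chernozhukov, V., K. W\"uthrich, and Y. Zhu (2021). Distributional conformal prediction. \emph{Proc. Natl. Acad. Sci. USA} 118, e2107794118.

\bibitem[Devroye(1981)]{devroye1981}
Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Ann. Stat.} 9, 1310--1319.

\bibitem[Dombry et~al.(2023)]{dombry2023}
Dombry, C., T. Modeste, and R. Pic (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

\bibitem[Dubey et~al.(2024)]{dubey2024}
Dubey, P., Y. Chen, and H.-G. M\"uller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. \emph{Ann. Stat.} 52, 757--792.

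\bibitem[Izbicki et~al.(2022)]{izbicki2022}
Izbicki, R., G. Shimizu, and R.~B. Stern (2022). CD-split and HPD-split: Efficient conformal regions in high dimensions. \emph{J. Mach. Learn. Res.} 23(87), 1--32.

\bibitem[Laplante(2026)]{laplante2026}
Laplante, F. (2026). A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.

\bibitem[Lei et~al.(2018)]{lei2018}
Lei, J., M. G'Sell, A. Rinaldo, R.~J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.} 113, 1094--1111.

\bibitem[Lei and Wasserman(2014)]{lei2014}
Lei, J. and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. Ser. B} 76, 71--96.

\bibitem[M\'emoli(2011)]{memoli2011}
M\'emoli, F. (2011). Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 417--487.

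\bibitem[Min et~al.(2026)]{min2026}
Min, Y., L. Peng, and C. Zou (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

\bibitem[Nadaraya(1965)]{nadaraya1965}
Nadaraya, E.~A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory Probab. Appl.} 10, 186--190.

\bibitem[Qiu et~al.(2026)]{qiu2026}
Qiu, R., F. Yao, and Z. Yu (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

\bibitem[Stone(1977)]{stone1977}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Stat.} 5, 595--620.

\bibitem[Vovk(2012)]{vovk2012}
Vovk, V. (2012). Conditional validity of inductive conformal predictors. In \emph{Asian Conf. Mach. Learn.}, pp. 475--490.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., A. Gammerman, and G. Shafer (2005). \emph{Algorithmic Learning in a Random World}. Springer.

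\bibitem[Zhou and M\"uller(2025)]{zm2025}
Zhou, H. and H.-G. M\"uller (2025). Conformal inference for random objects. \emph{Ann. Stat.} 53, 1123--1149. arXiv:2405.00294.

\end{thebibliography}

\end{document}
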